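# How Many Samples Fit All? The Minimax Cost of Approximating Probabilistic Values Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yu showed that one sample of coalitions can approximate many probabilistic values, with $O(\frac{n}{\epsilon^2}\log\frac n\delta)$ utility evaluations sufficing for Beta Shapley values. The bound was later lowered to $O(\frac{n}{\epsilon^2}\log\frac1\delta)$. We determine the optimal rate. Keeping their sampling scheme and changing the aggregation, we obtain $O((n+\log\frac1\delta)/\epsilon^2)$, on a single event that covers all semi-values whose densities obey a given bound. We then characterize, up to absolute constants, the least error that any adaptive algorithm can attain on any compact family of probabilistic values, and we show that our estimator attains it. In particular, an interval of weighted Banzhaf values costs $\Theta(\sqrt n\,(n+\log\frac1\delta)/\epsilon^2)$ evaluations, and all probabilistic values together cost $\Theta(\frac{n^2}{\epsilon^2}\log\frac n\delta)$. Finally, we find the exact leading constant for every semi-value. For the Shapley value and any fixed $\delta$, $(\pi^2+o(1))\,n/\epsilon^2$ evaluations are necessary and sufficient.

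## 1 Introduction

Probabilistic values, such as the Shapley value, Beta Shapley values and weighted Banzhaf values, are standard tools in data valuation and feature attribution. Each depends on exponentially many utilities, and the best value for a task is seldom known beforehand. This led Li and Yu (2024) to their one-sample-fits-all (OFA) framework. For $n$ players, utilities bounded by $u$ and small enough $\epsilon$, their main theorem gives an $(\epsilon,\delta)$-approximation from
$$\frac{4nu^2D(m,q)}{\epsilon^2}\log\frac{8n^2}{\delta}$$
evaluations. Here $m$ specifies the value and $q$ the sampling distribution.

The best worst-case bound we know of is due to Li, Yu and Low (2026), who replace $\log\frac{8n^2}{\delta}$ by $\log\frac2\delta$. Another line of work gives guarantees in terms of the particular game (Musco and Witter, 2025; Chen et al., 2025; Witter et al., 2025; Liu et al., 2026). Much less is known about lower bounds. Bachrach et al. (2010) treat the power index of one player, Wang and Jia (2023, Theorem 4.10) prove $\Omega(1/\epsilon)$ for the Banzhaf value, and Uribarri and Matakos (2026) study exact computation for games of low interaction order. To our knowledge, no matching lower bound was known even for the Shapley value alone.

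We improve the upper bound and prove that the result is optimal. With $u=1$, our contributions are as follows.

- **A faster, uniform rate (Theorem 1).** For the commonly used semi-values, $n\log\frac1\delta$ becomes $n+\log\frac1\delta$. The error bound holds for all values on one event, so a value may be selected after the sample has been seen.
- **Optimality for every family (Theorem 2).** One formula gives the minimax error of any compact family of probabilistic values, against all randomized adaptive algorithms.
- **Tight rates (Propositions 1–4).** In particular, OFA loses a factor $\sqrt n$ when it serves all weighted Banzhaf values, which Li and Yu list as a limitation. We show that every algorithm loses this factor.
- **The exact constant (Theorem 3).** For fixed $\delta$, the semi-value with measure $\mu$ costs $(\kappa_\mu^2+o(1))\,n/\epsilon^2$ evaluations, where $\kappa_\mu=\int_{(0,1)}\frac{d\mu(w)}{\sqrt{w(1-w)}}$.

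## 2 Preliminaries

Let $n\ge4$, and let $U:2^{[n]}\to\mathbb R$ satisfy $\|U\|_\infty\le u$. We write $s$ for the size of a set $S$, and $\mathbb E_s$ for the average over all sets of size $s$. A probabilistic value is indexed by a point $m$ of the probability simplex $\Delta\subset\mathbb R^n$:
$$\phi_i=\sum_{S\subseteq[n]\setminus i}m_{s+1}\binom{n-1}{s}^{-1}\,[U(S\cup i)-U(S)].$$
It is a *semi-value* if $m_s=\binom{n-1}{s-1}\int w^{s-1}(1-w)^{n-s}d\mu(w)$ for a probability measure $\mu$ on $[0,1]$. The uniform measure gives the Shapley value, Beta distributions give Beta Shapley values, and the point mass at $w$ gives the weighted Banzhaf value WB-$w$.

**Definition 1.** An estimate $\hat\phi$ is an *$(\epsilon,\delta)$-approximation* if $P(\|\hat\phi-\phi\|_2\ge\epsilon)\le\delta$ for every $U$ with $\|U\|_\infty\le u$. Estimates for a family $\mathcal M\subseteq\Delta$ form a *uniform* $(\epsilon,\delta)$-approximation if, for every such $U$, all their errors are below $\epsilon$ on one event of probability at least $1-\delta$.

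**Definition 2.** $Q(\mathcal M,\epsilon,\delta)$ is the least $T$ for which some randomized, possibly adaptive algorithm makes at most $T$ evaluations of $U$ and then outputs an $(\epsilon,\delta)$-approximation for each $m\in\mathcal M$.

Lower bounds on $Q$ also apply to uniform approximation. Except in Theorem 3, we assume $\delta\le1/16$. We put
$$L=n+\log(1/\delta).$$
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Motivations

**The Cost of Confidence.** The estimator analyzed by Li, Yu and Low (2026) is a sample mean, and a sharper analysis of it cannot give our rate. Take the Shapley value with their sampling distribution, and let $U$ be the indicator of the coalition $\{1,2\}$, so that $\|\phi\|_2=o(1)$. This coalition is drawn with probability $\Theta(n^{-5/2})$. Each such draw adds the same vector, of length $\Theta(\sqrt n/T)$, to the mean of $T$ samples. A constant error therefore has probability at least $n^{-O(1+T/\sqrt n)}$. For $\delta=\exp(-n)$ the sample mean needs $\Omega(n^{3/2}/\log n)$ evaluations, whereas ours needs $O(n)$.

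**The Effect of Selection.** One-for-all estimators are used to compare many candidate values and keep the best. The chosen $m$ then depends on the sample, and a guarantee for each fixed $m$ does not cover it. This calls for uniform approximation.

**The Cost of a Family.** It was not known whether a better sampling scheme, perhaps an adaptive one, could serve every value at the cost of one. Table 1 shows that none can.

| Family | Bound of Li, Yu and Low, with suitable $q$ | This paper (upper and lower) |
|---|---|---|
| One semi-value, $0<\kappa_\mu<\infty$ | $n\log\frac1\delta$ | $n+\log\frac1\delta$ |
| Densities at most a constant | $n\log\frac1\delta$ | $n+\log\frac1\delta$, uniform |
| An interval of WB-$w$ | $n^{3/2}\log\frac1\delta$ | $n^{3/2}+\sqrt n\log\frac1\delta$, uniform |
| All probabilistic values | $n^2\log n\,\log\frac1\delta$ | $n^2\log\frac n\delta$ |

*Table 1: Utility evaluations, up to constants, in units of $u^2/\epsilon^2$.*

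## 4 Main Results

We separate the differences between players from their common mean. Let $o=\mathbf 1/\sqrt n$ and $\Pi=\mathrm{Id}-oo^\top$. For $0<s<n$, define
$$\sigma_s^2=\frac{s(n-s)}{n(n-1)},\qquad z_S=\frac{\Pi\mathbf 1_S}{\sigma_s},\qquad a_s=n\sigma_s\Big(\frac{m_s}{s}+\frac{m_{s+1}}{n-s}\Big),\qquad e_s=\sqrt n\,(m_s-m_{s+1}).$$
Then $\|z_S\|_2^2=n-1$, and $\mathbb E_s[z_Sz_S^\top]=\Pi$ by symmetry.

The coefficient of $U(S)$ in $\phi_i$, multiplied by $\binom ns$, is $nm_s/s$ if $i\in S$ and $-nm_{s+1}/(n-s)$ otherwise. These are the entries of $a_sz_S+e_so$. Hence, for any nonempty set $I\subseteq[n-1]$ of sizes to be sampled,
$$\phi=\phi^0+\sum_{s\in I}a_s\,\mathbb E_s[U(S)z_S]+\sum_{s\in I}e_s\,\mathbb E_s[U(S)]\,o,\tag{1}$$
where $\phi^0$ collects the sets with $s\notin I$. The default is $I=\{2,\dots,n-2\}$, for which $\phi^0$ costs $2n+2$ evaluations. We regard $a=a(m)$ and $e=e(m)$ as vectors in $\mathbb R^I$.

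A *sampling vector* is a positive probability vector $q$ on $I$. Let $\|x\|_q^2=\sum_{s\in I}x_s^2/q_s$. In this notation, the quantity of Li and Yu is given by
$$nD(m,q)=(n-1)\|a\|_q^2+\|e\|_q^2.\tag{2}$$

Our rates are governed by the $K$-functional
$$K(x,q,t)=\min_{b\in\mathbb R^I}\big\{\|x-b\|_1+\sqrt t\,\|b\|_q\big\}=\max\Big\{\langle x,y\rangle:\|y\|_\infty\le1,\ \sum_sq_sy_s^2\le t\Big\}.\tag{3}$$
The equality is the usual formula for the support function of an intersection of convex bodies. The minimization trades bias against variance, as in truncated importance sampling (Ionides, 2008). Three properties follow at once from (3).

- **(K1)** $K(x,q,t)\le\sqrt t\,\|x\|_q$.
- **(K2)** $K(x,q,t)\ge\min\{1,\sqrt{t/q(J)}\}\sum_{s\in J}|x_s|$ for every nonempty $J\subseteq I$, where $q(J)=\sum_{s\in J}q_s$.
- **(K3)** For $\lambda\ge1$, $K(x,q,t)\le K(x,q,\lambda t)\le\sqrt\lambda\,K(x,q,t)$. If $q\ge q'/2$, then $K(x,q,t)\le\sqrt2\,K(x,q',t)$.

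> **Algorithm 1.** *Input:* $I$, $q$, a sample size $T$, and group counts $k,k'$.
>
> **Sampling phase (as in OFA).** Evaluate $U$ on all sets with $s\notin I$. Then, $T$ times independently, draw $s\sim q$, draw a uniform set $S$ of size $s$, and evaluate $U(S)$.
>
> **Aggregation phase (for any $m$, with no further evaluations).**
> 1. Let $b$ and $b'$ attain the minima in $K(a,q,k/T)$ and $K(e,q,k'/T)$.
> 2. Form $k$ consecutive groups of $\lfloor T/k\rfloor$ samples. Let $Y_j$ be the average of $\frac{b_s}{q_s}U(S)z_S$ over group $j$.
> 3. Among $\omega\in[0,1]^{k\times k}$ with $\sum_{i,j}\omega_{ij}\ge0.81k^2$, minimize the largest eigenvalue of $\sum_{i,j}\omega_{ij}(Y_i-Y_j)(Y_i-Y_j)^\top$. Let $\hat\psi$ be the average of $Y_i$ over $G=\{i:\sum_j\omega_{ij}\ge k/2\}$.
> 4. Form $k'$ consecutive groups of $\lfloor T/k'\rfloor$ samples. Let $\hat\chi$ be a median of the group averages of $\frac{b'_s}{q_s}U(S)$.
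> 5. Return $\hat\phi=\phi^0+\hat\psi+\hat\chi\,o$. (Use $\hat\psi=0$ if $k>T$, and $\hat\chi=0$ if $k'>T$.)

Step 3 is a single semidefinite program of polynomial size.

**Theorem 1.** *There are absolute constants $C_0,C$ such that, for all $I,q,T$, Algorithm 1 with $k=\lceil C_0L\rceil$ satisfies the following.*

*(i) With probability at least $1-\delta/2$, for all $m\in\Delta$ at once,*
$$\|\Pi(\hat\phi-\phi)\|_2\le Cu\,K(a,q,L/T).$$

*(ii) If $k'=\lceil8\log(2/\delta)\rceil$, then for each $m$, with probability at least $1-\delta$,*
$$\|\hat\phi-\phi\|_2\le Cu\big[K(a,q,L/T)+K(e,q,\log(1/\delta)/T)\big].$$

*(iii) If $k'=k$, then with probability at least $1-\delta$, for all $m\in\Delta$ at once,*
$$\|\hat\phi-\phi\|_2\le Cu\big[K(a,q,L/T)+K(e,q,L/T)\big].$$

By (K1), part (ii) gives an $(\epsilon,\delta)$-approximation, for every $\epsilon>0$, once
$$T\ge\frac{Cu^2}{\epsilon^2}\Big(\|a\|_q^2\big(n+\log\tfrac1\delta\big)+\|e\|_q^2\log\tfrac1\delta\Big).\tag{4}$$
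By (2), the right side is at most a constant times the bound of Li, Yu and Low for every $m$ and $q$. The product of $n$ and $\log\frac1\delta$ has become a sum.

Part (i) controls the differences between players. It therefore also covers, uniformly, the datamodels whose pairwise differences agree with those of a probabilistic value (Li and Yu, 2024, Theorem 2).

For one fixed $m$, the rate (4) can also be obtained by applying the sub-Gaussian mean estimator of Lugosi and Mendelson (2019a) to (1). Theorem 1 adds uniformity in $m$ and the refinement $K$, which turns out to be tight for every family. Its proof uses the uniform median-of-means method (Lugosi and Mendelson, 2019b; Depersin, 2020) and a rounding argument from efficient mean estimation (Depersin and Lecué, 2022; Hopkins, Li and Zhang, 2020).

### 4.1 A Matching Lower Bound

For a nonempty compact family $\mathcal M\subseteq\Delta$ and $x\in\{a,e\}$, define
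$$R_x(t)=\inf_q\ \max_{m\in\mathcal M}K(x(m),q,t).$$

**Theorem 2.** *Let $n>2500$, $L\le T\le2^{n/2}$ and $I=\{s:\binom ns\ge10^6T\}$. Suppose that*
$$\mathcal R=R_a(L/T)+R_e(\log(1/\delta)/T)$$
*is positive.*

*(i) For a suitable $q$, Algorithm 1 makes at most $CT$ evaluations and gives a $(Cu\mathcal R,\delta)$-approximation for each $m\in\mathcal M$.*

*(ii) $Q(\mathcal M,\,u\mathcal R/300,\,\delta)>T$.*

If $\mathcal R=0$, then $\phi=\phi^0$ throughout $\mathcal M$, and there is nothing to estimate. Thus, in the worst case, adaptive sampling can save only constant factors in error and budget, whatever the family. For a single value, (K1) and (K2) give
$$\mathcal R=\|a\|_1\sqrt{L/T}+\|e\|_1\sqrt{\log(1/\delta)/T}.$$

To prove (ii), we use duality to pack about $T/n$ independent hidden signals into one bounded game, so that every algorithm learns too little about one of them. We quantify this by a conditional form of the van Trees argument (see Gill and Levit, 1995). The dependence on $\delta$ comes from the change-of-measure method used for bandits (see Lattimore and Szepesvári, 2020).

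### 4.2 Optimal One-For-All Estimators

In Propositions 1–4, the upper bounds hold for all $\epsilon\le u$. The lower bounds assume that $n$ is large, that $\epsilon/u$ is below a small constant depending on the family, and that $u/\epsilon$ and $\log(1/\delta)$ are at most a fixed polynomial in $n$. Let $q^A_s\propto1/\sqrt{s(n-s)}$ be the OFA-A sampling vector of Li and Yu.

**Proposition 1.** *With $q^A$, Algorithm 1 gives a uniform $(\epsilon,\delta)$-approximation of all semi-values with density at most $B$ from $O(B^2u^2L/\epsilon^2)$ evaluations. For fixed $B\ge1$, this rate is optimal.*

This covers all Beta Shapley values with parameters in a bounded subset of $[1,\infty)^2$.

**Proposition 2.** *Fix $0<w_0<w_1<1$, and let $\mathcal M=\{\text{WB-}w:w_0\le w\le w_1\}$. Then $Q(\mathcal M,\epsilon,\delta)=\Theta(\sqrt n\,u^2L/\epsilon^2)$, with constants depending on $w_0,w_1$. Algorithm 1 with $q^A$ attains this rate uniformly.*

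**Proposition 3.** $Q(\Delta,\epsilon,\delta)=\Theta\big(\frac{n^2u^2}{\epsilon^2}\log\frac n\delta\big)$.

### 4.3 An Optimal Generic Estimator

Li and Yu (2024, Proposition 4) give two sufficient conditions for a semi-value to admit a nearly linear rate. The exact condition for a linear rate is $\kappa_\mu<\infty$.

**Proposition 4.** *If $0<\kappa_\mu<\infty$, then Algorithm 1 with $q_s\propto a_s+|e_s|$ gives an $(\epsilon,\delta)$-approximation from $O(n+\kappa_\mu^2u^2L/\epsilon^2)$ evaluations. Every algorithm needs $\Omega(\kappa_\mu^2u^2L/\epsilon^2)$.*

**Theorem 3.** *Fix $u$, any $\delta\in(0,1)$ and any probability measure $\mu$ on $[0,1]$, and let $m$ be its semi-value for $n$ players. If $n\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$, then*
$$\frac{\epsilon^2}{nu^2}\,Q(\{m\},\epsilon,\delta)\longrightarrow\kappa_\mu^2\in[0,\infty].$$

The limit is $\pi^2$ for the Shapley value, where the previous upper bound had the constant $4\pi^2\log\frac2\delta$. It is $1/(w(1-w))$ for WB-$w$. For Beta$(\alpha,\beta)$ it is $\big(\mathrm B(\alpha-\frac12,\beta-\frac12)/\mathrm B(\alpha,\beta)\big)^2$ if $\alpha,\beta>\frac12$, and infinite otherwise.

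For fixed $\delta$, the limit is attained by the sample mean whose mean squared error was computed by Li, Yu and Low (2026). The main content of Theorem 3 is that no method improves this worst-case constant, whether it uses regression, pairing, stratification or adaptivity.

## 5 Conclusion

The OFA sampling scheme, combined with truncation and robust aggregation, is minimax optimal up to constants for every compact family of probabilistic values and all budgets between $L$ and $2^{n/2}$. For a single semi-value, we also identified the leading constant. These results concern the worst bounded game, so structured games may be much easier. The constants in Theorems 1 and 2 are large and unoptimized, and we make no empirical claims.

## Appendix A. Proof of Theorem 1

In all appendices we rescale so that $u=1$.

Let $\zeta_S$ denote either $z_S$ for all $S$, or $o$ for all $S$. In both cases $\mathbb E_s[\zeta_S\zeta_S^\top]\preceq\mathrm{Id}$. Put $\psi(b)=\sum_{s\in I}b_s\mathbb E_s[U(S)\zeta_S]$. Cauchy–Schwarz, applied in each direction, gives $\|\mathbb E_s[U(S)\zeta_S]\|_2\le1$. Therefore
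$$\|\psi(b)\|_2\le\|b\|_1.\tag{5}$$

For $k\le T$, let $g=\lfloor T/k\rfloor$, and let $Y_j(b)$ be the average of $\frac{b_s}{q_s}U(S)\zeta_S$ over group $j$. It is linear in $b$, has mean $\psi(b)$, and satisfies
$$\operatorname{Var}\langle v,Y_j(b)\rangle\le\|v\|_2^2\,\|b\|_q^2/g.\tag{6}$$

**Lemma 1.** *If $C_0L\le k\le T$, then with probability at least $1-\delta/2$, for all $b\in\mathbb R^I$ and all $\|v\|_2\le1$,*
$$\#\big\{j:\langle v,Y_j(b)-\psi(b)\rangle>20\|b\|_q/\sqrt g\big\}\le k/50.$$

*Proof.* Let $f_j(v,b)=\langle v,Y_j(b)-\psi(b)\rangle-20/\sqrt g$. By homogeneity, it suffices to bound the probability $p$ that more than $k/50$ of the $f_j$ are positive at some point with $\|v\|_2\le1$ and $\|b\|_q\le1$. At any fixed such point, (6) and Chebyshev's inequality give $P(f_j>0)\le1/400$.

Let $f'_1,\dots,f'_k$ come from an independent copy of the sample. At a point chosen using only the first sample, Markov's inequality shows that at most $k/200$ of the $f'_j$ are positive with probability at least $1/2$. Swapping $f_j$ and $f'_j$ according to independent uniform signs $\varepsilon_j$ preserves the joint law. Hence
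$$p\le2P\Big(\exists(v,b):\ \sum_j\varepsilon_j\big(\mathbb 1[f_j>0]-\mathbb 1[f'_j>0]\big)\ge\frac{3k}{200}\Big).$$

Warren (1968) proved that $N$ real polynomials of degree at most $2$ in $\ell\le N$ variables realize at most $(22N/\ell)^\ell$ sign patterns without zeros. Our $2k$ functions are such polynomials in at most $2n$ variables. Shrinking $v$ slightly makes each zero value negative and preserves the other signs. So, given both samples, the indicators take at most $(22k/n)^{2n}$ patterns. Hoeffding's inequality now gives
$$p\le2(22k/n)^{2n}\exp(-k/10^4),$$
which is at most $\delta/2$ when $C_0$ is large enough. ∎

**Lemma 2.** *Suppose that $\#\{j:\langle v,Y_j-\psi\rangle>r\}\le k/50$ for all $\|v\|_2\le1$, where $r\geq 0$. Then Step 3 returns $\hat\psi$ with $\|\hat\psi-\psi\|_2\le40r$.*

*Proof.* Write $x_j=Y_j-\psi$. Let $A\succeq0$ have trace one, and let $\gamma\sim N(0,A)$. If $x_j^\top Ax_j>64r^2$, then
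$$P\big(\langle\gamma/4,x_j\rangle>r,\ \|\gamma/4\|_2\le1\big)\ge P\big(N(0,1)>\tfrac12\big)-\tfrac1{16}>\tfrac15.$$
Taking expectations in the hypothesis shows that there are at most $k/10$ such $j$. The indicator $\nu$ of the other indices thus satisfies $\sum_j\nu_j\ge0.9k$ and $\sum_j\nu_jx_j^\top Ax_j\le64r^2k$.

By the minimax theorem, one $\nu\in[0,1]^k$ with $\sum_j\nu_j\ge0.9k$ works for every $A$. That is,
$$\sum_j\nu_j\langle v,x_j\rangle^2\le64r^2k\quad\text{for all unit }v.$$
The matrix $(\nu_i\nu_j)$ is feasible in Step 3, and
$$\sum_{i,j}\nu_i\nu_j\langle v,x_i-x_j\rangle^2\le2k\sum_j\nu_j\langle v,x_j\rangle^2.$$
So the optimal $\omega$ has objective at most $128r^2k^2$.

From $0.81k^2\le|G|k+(k-|G|)k/2$ we get $|G|\ge0.62k$. Each $i\in G$ has $\sum_j\omega_{ij}\nu_j\ge0.4k$. Hence, for unit $v$,
$$0.4k\sum_{i\in G}\langle v,x_i\rangle^2\le\sum_{i,j}\omega_{ij}\nu_j\big(2\langle v,x_i-x_j\rangle^2+2\langle v,x_j\rangle^2\big)\le384r^2k^2.$$
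By Jensen's inequality, $\langle v,\hat\psi-\psi\rangle^2\le384r^2/(0.4\cdot0.62)\le1600r^2$. ∎

*Proof of Theorem 1.* Take $\zeta_S=z_S$. By (1), $\Pi(\hat\phi-\phi)=\hat\psi-\psi(a)$. If $k\le T$, then $g\ge T/(2k)$. On the event of Lemma 1, Lemma 2 and (5) give, for every $m$,
$$\|\hat\psi-\psi(a)\|_2\le\|a-b\|_1+800\sqrt{2k/T}\,\|b\|_q\le C\,K(a,q,k/T).$$
If $k>T$, the error is at most $\|a\|_1\le K(a,q,k/T)$, by (5) and (K2). Now (K3) proves (i).

For the component along $o$, take $\zeta_S=o$. The case $k'>T$ and the bias $\|e-b'\|_1$ are handled in the same way. It remains to bound the distance of $\hat\chi$ from $\langle o,\psi(b')\rangle$.

For (ii), (6) shows that each group average is within $2\|b'\|_q\sqrt{2k'/T}$ of this number with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $\exp(-k'/8)\le\delta/2$.

For (iii), Lemma 1 with $v=\pm o$ places the median within $20\|b'\|_q/\sqrt g$ for all $b'$ at once, except with probability $\delta/2$. In both cases, (K3) and (i) finish the proof. ∎

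## Appendix B. Proof of Theorem 2

We may assume that an algorithm never repeats a query. Its *transcript* consists of its random seed, its queries and their answers. Put $d=n-1$ and $M=\min_{s\in I}\binom ns$. By (K2) with $J=I$,
$$\sqrt t\,\|x(m)\|_1\le R_x(t)\qquad\text{for }t\le1,\ m\in\mathcal M,\ x\in\{a,e\}.\tag{7}$$

**Lemma 3 (packing).** *Let $0<t\le1$ and $R=R_a(t)>0$. There are $\ell\ge1/(2t)$ pairs $(m^j,y^j)\in\mathcal M\times[0,1]^I$ such that $\langle a(m^j),y^j\rangle\ge R/3$ for all $j$, and $\sum_j(y_s^j)^2\le1$ for all $s$.*

*Proof.* Let $\mathcal Y$ be the compact set of pairs $(m,y)\in\mathcal M\times[0,1]^I$ with $\langle a(m),y\rangle=R$. For every $q$, some pair in $\mathcal Y$ has $\sum_sq_sy_s^2\le t$. To see this, take $m$ with $K(a(m),q,t)\ge R$ and a maximizer $y$ in (3). Since $a\ge0$, we may take $y\ge0$, and then scale it down.

Apply the minimax theorem to the simplex on $I$ and the convex hull of the vectors $(y_s^2)_s$ arising from $\mathcal Y$. It gives a distribution on $\mathcal Y$ with $\mathbb Ey_s^2\le t$ for every $s$. Draw $\ell_0=\lceil1/t\rceil$ independent pairs $(m^j,\bar y^j)$ from it, and set
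$$y_s^j=\bar y_s^j\Big(1+\sum_{i\ne j}(\bar y_s^i)^2\Big)^{-1/2}.$$
Since $\bar y_s^j\le1$, the expression in parentheses is at least $\sum_i(\bar y^i_s)^2$. Hence $\sum_j(y_s^j)^2\le1$.

By independence and Jensen's inequality,
$$\mathbb E\langle a(m^j),y^j\rangle\ge\frac{R}{\sqrt{1+(\ell_0-1)t}}\ge\frac{R}{\sqrt2}.$$
Fix an outcome in which these inner products average at least $R/\sqrt2$. They lie in $[0,R]$ and $1/\sqrt2>2/3$, so at least half of them are at least $R/3$. Keep those pairs. ∎

We next define a random game. Let $0<\eta<1$, and let $y^1,\dots,y^\ell\in[0,1]^I$ satisfy $\sum_j(y_s^j)^2\le\eta^2$ for every $s$. Draw independent vectors $\xi_j\sim N(0,\Pi/d)$ in the $d$-dimensional space $o^\perp$, and put
$$h_S=\sum_jy_s^j\langle\xi_j,z_S\rangle,\qquad\text{so that }\ \mathbb Eh_S^2\le\eta^2.$$
Given $\xi$, let the utilities $U(S)$ with $s\in I$ be independent signs with means $\tanh h_S$. Set all other utilities to zero, so that $\phi^0=0$. For an algorithm run on this game, let $N_j$ be the sum of $(y_s^j)^2$ over its queries $S$ with $s\in I$.

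**Lemma 4.** *Fix $j$, $N\ge0$ and $m\in\Delta$ with $\alpha=\langle a,y^j\rangle>0$. Let*
$$r=\alpha(1-\eta)\sqrt{\frac d{d+N}}-\frac{2\alpha}{\sqrt{\eta d}}-\|a\|_1\sqrt{\frac d{\eta M}}.$$
*Every algorithm satisfies $P(N_j\le N\text{ and }\|\hat\phi-\phi\|_2<r)\le3\eta$.*

*Proof.* **The posterior.** Let $\mathcal G$ be generated by the transcript and $(\xi_i)_{i\ne j}$. Both $\hat\phi$ and $N_j$ are $\mathcal G$-measurable. The seed and the earlier answers determine each query. So the density of $\xi_j$ on $o^\perp$, given $\mathcal G$, is proportional to $\exp(-V)$, where
$$V(\xi_j)=\frac d2\|\xi_j\|_2^2+\sum_{S\text{ queried},\ s\in I}\big(\log\cosh h_S-U(S)h_S\big).$$
All derivatives below are with respect to $\xi_j\in o^\perp$. We have
$$\nabla^2V=d\,\mathrm{Id}+\sum_{S\text{ queried},\ s\in I}(y_s^j)^2(1-\tanh^2h_S)\,z_Sz_S^\top.$$
Thus $\nabla^2V\succeq d\,\mathrm{Id}$ and $\operatorname{tr}\nabla^2V\le d(d+N_j)$.

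**The target.** Let $F=\mathbb E[\Pi\phi\mid\xi]=\sum_sa_s\mathbb E_s[\tanh(h_S)z_S]$. Its Jacobian is
$$\nabla F=\sum_sa_sy_s^j\,\mathbb E_s\big[(1-\tanh^2h_S)z_Sz_S^\top\big].$$
Hence $0\preceq\nabla F\preceq\alpha\,\mathrm{Id}$ and $\operatorname{tr}\nabla F=d\alpha(1-\tau)$, where $\tau=\alpha^{-1}\sum_sa_sy_s^j\mathbb E_s[\tanh^2h_S]$. Since $\tau\ge0$ and $\mathbb E\tau\le\eta^2$, we have $\mathbb E[\tau\mid\mathcal G]\le\eta$ except with probability $\eta$. Fix an outcome of $\mathcal G$ for which this holds and $N_j\le N$.

**The second moment.** Let $X=F-\Pi\hat\phi$. The posterior has Gaussian tails, so integration by parts gives
$$\mathbb E[\langle X,\nabla V\rangle\mid\mathcal G]=\mathbb E[\operatorname{tr}\nabla F\mid\mathcal G]\ge d\alpha(1-\eta),$$
$$\mathbb E[\|\nabla V\|_2^2\mid\mathcal G]=\mathbb E[\operatorname{tr}\nabla^2V\mid\mathcal G]\le d(d+N).$$
By Cauchy–Schwarz, $\mathbb E[\|X\|_2^2\mid\mathcal G]^{1/2}\ge r_0:=\alpha(1-\eta)\sqrt{d/(d+N)}$.

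**Concentration.** When $\nabla^2V\succeq d\,\mathrm{Id}$, every $\alpha$-Lipschitz function has variance at most $\alpha^2/d$ under the density proportional to $\exp(-V)$ (Brascamp and Lieb, 1976). Applied to $\|X\|_2$, this gives $\mathbb E[\|X\|_2\mid\mathcal G]\ge r_0-\alpha/\sqrt d$. Chebyshev's inequality then gives $\|X\|_2\ge r_0-2\alpha/\sqrt{\eta d}$, except with conditional probability $\eta$.

**From $F$ to $\phi$.** The utilities are independent given $\xi$. Therefore, unconditionally,
$$\mathbb E\|\Pi\phi-F\|_2^2\le\sum_{s\in I}a_s^2\,d\Big/\binom ns\le d\|a\|_1^2/M.$$
So $\|\Pi\phi-F\|_2\le\|a\|_1\sqrt{d/(\eta M)}$, except with probability $\eta$. The lemma follows from $\|\hat\phi-\phi\|_2\ge\|X\|_2-\|\Pi\phi-F\|_2$. ∎

**Lemma 5.** *In the setting of Theorem 2, let $x\in\{a,e\}$, $t=\log(1/\delta)/T$ and $R=R_x(t)>0$. Then $Q(\mathcal M,R/32,\delta)>T$.*

*Proof.* **A test direction.** We find a unit vector $v$ and a function $f$, with $\mathbb E_sf^2=1$ and $\mathbb E_s|f|\ge1/2$ for $s\in I$, such that
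$$\langle v,\phi\rangle=\sum_{s\in I}x_s\mathbb E_s[f(S)U(S)]\tag{8}$$
whenever $U$ vanishes on sizes outside $I$. For $x=e$, take $v=o$ and $f=1$.

For $x=a$, form $p=\lfloor n/2\rfloor$ disjoint pairs of players. Let $v$ have entries $1/\sqrt{2p}$ and $-1/\sqrt{2p}$ on each pair, and zero elsewhere. Put $f(S)=\langle v,z_S\rangle$. Only the bound on $\mathbb E_s|f|$ needs proof.

Let $W$ count the pairs split by $S$. Then
$$\mathbb E_sW=2p\sigma_s^2\ge s(n-s)/n\ge\min(s,n-s)/2\ge W/2,$$
and so $\mathbb E_s\sqrt W\ge\sqrt{\mathbb E_sW/2}$. Given the set of split pairs, $f(S)\sqrt{\mathbb E_sW}$ is a sum of $W$ independent uniform signs. Such a sum has mean absolute value at least $\sqrt{W/2}$ (Szarek, 1976). Hence $\mathbb E_s|f|\ge1/2$.

**Two random games.** Suppose an algorithm with $T$ queries gives $(R/32,\delta)$-approximations on $\mathcal M$. Under $P_0$, let the utilities with $s\in I$ be independent uniform signs, and let the others be zero. Let $T_s$ be the expected number of queries of size $s$ under $P_0$. Choose a sampling vector with $q_s\ge T_s/(2T)$.

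By (3), there are $m\in\mathcal M$ and $y\in[-1,1]^I$ with
$$x_sy_s\ge0\ \text{ for all }s,\qquad\langle x,y\rangle\ge R,\qquad\sum_sq_sy_s^2\le t.$$
Define $P_1$ like $P_0$, but give $U(S)$ the mean $\frac14y_s\operatorname{sign}f(S)$ for $s\in I$.

By (8), $\langle v,\phi\rangle$ has mean $0$ under $P_0$ and mean at least $R/8$ under $P_1$. It is a linear form in independent signs. By (7), its squared coefficients sum to
$$\sum_{s\in I}x_s^2\Big/\binom ns\le\frac{R^2}{10^6\log(1/\delta)}.$$
By Hoeffding's inequality, a one-sided deviation of $R/32$ has probability at most $\delta$ under either law. The event $E=\{\langle v,\hat\phi\rangle<R/16\}$ therefore satisfies $P_0(E^c)+P_1(E)\le4\delta$.

**Indistinguishability.** The divergence of a uniform sign from a sign with mean $\theta$ is $-\frac12\log(1-\theta^2)$, which is at most $\theta^2$ for $|\theta|\le1/4$. By the chain rule, the laws of the transcript satisfy
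$$\mathrm{KL}(P_0\|P_1)\le\sum_sT_sy_s^2/16\le\tfrac18\log(1/\delta).$$
The Bretagnolle–Huber inequality states that $P_0(E^c)+P_1(E)\ge\frac12\exp(-\mathrm{KL}(P_0\|P_1))$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It gives $4\delta\ge\frac12\delta^{1/8}$, which is false for $\delta\le1/16$. ∎

*Proof of Theorem 2.* (i) We have $\binom n{\lfloor n/3\rfloor}\ge3^{\lfloor n/3\rfloor}\ge10^6T$, so every $s\notin I$ has $\min(s,n-s)<n/3$. In this range, the binomial coefficients at least halve with each step toward the ends. Thus $\phi^0$ costs at most $4\cdot10^6T$ evaluations. Let $q$ be the average of two sampling vectors that attain the two infima in $\mathcal R$ within a factor $2$. Then apply Theorem 1(ii) and (K3).

(ii) By (K3), one of the numbers
$$R_a(n/T),\qquad R_a(\log(1/\delta)/T),\qquad R_e(\log(1/\delta)/T)$$
is at least $\mathcal R/3$. Lemma 5 covers the last two cases, so suppose $R=R_a(n/T)\ge\mathcal R/3$.

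Take the $\ell\ge T/(2n)$ pairs from Lemma 3, multiply each $y^j$ by $\eta=1/10$, and form the random game. An algorithm with $T$ queries has $\sum_jN_j\le T/100$. Hence some $j$ has $\mathbb EN_j\le n/50$, and then $P(N_j>d)\le0.04$.

Apply Lemma 4 to $m^j$ with $N=d$. Here $\alpha\ge R/30$ and $d\ge2500$. By (7),
$$r\ge\frac R{30}\Big(\frac{0.9}{\sqrt2}-2\sqrt{\frac{10}{2500}}\Big)-R\sqrt{10^{-5}}\ge\frac R{100}.$$
So the error for $m^j$ is below $R/100$ with probability at most $0.34$. For some fixed game, it is therefore at least $R/100\ge\mathcal R/300$ with probability at least $0.66>\delta$. ∎

## Appendix C. Proofs of Propositions

Let $\rho_s(w)=\binom nsw^s(1-w)^{n-s}$. For WB-$w$ we have $m_s=\frac{s}{nw}\rho_s(w)$ and $m_{s+1}=\frac{n-s}{n(1-w)}\rho_s(w)$. Atoms of $\mu$ at $0$ and $1$ do not affect $a_s$ or $e_s$ for $2\le s\le n-2$. For these $s$, linearity gives
$$a_s=\int_{(0,1)}\frac{\sigma_s\,\rho_s(w)}{w(1-w)}\,d\mu(w),\qquad e_s=\int_{(0,1)}\frac{s-nw}{\sqrt n}\,\frac{\rho_s(w)}{w(1-w)}\,d\mu(w).\tag{9}$$
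With $\sigma_0=\sigma_n=0$, the binomial moments give
$$\sum_{s=0}^n\rho_s(w)\,\sigma_s^2=\sum_{s=0}^n\rho_s(w)\frac{(s-nw)^2}{n}=w(1-w).\tag{10}$$

**Lemma 6.** *If $I\subseteq\{2,\dots,n-2\}$, then $\|a\|_1\le\kappa_\mu$ and $\|e\|_1\le\kappa_\mu$. If $I=\{s:\binom ns\ge M_n\}$ with $M_n>n$ and $\log M_n=o(n)$, then $\|a\|_1\to\kappa_\mu$.*

*Proof.* The first claim follows from (9), (10) and Cauchy–Schwarz. For the second, $\binom ns\ge2^{\min(s,n-s)}$ shows that $I$ omits only sizes within $o(n)$ of $0$ or $n$. By the law of large numbers, $\sum_{s\in I}\sigma_s\rho_s(w)\to\sqrt{w(1-w)}$ for each $w\in(0,1)$. Fatou's lemma gives $\liminf\|a\|_1\ge\kappa_\mu$. ∎

**A common step for the lower bounds.** We apply Theorem 2 with $T=\max\{Q,\lceil L\rceil\}$. The upper bounds show that $T$ is polynomial in $n$. For large $n$, the theorem thus applies, and $I$ contains all sizes in $[\sqrt n,n-\sqrt n]$. In each case we show that
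$$\mathcal R\ge c\min\{1,\sqrt{\Gamma/T}\}\tag{11}$$
for some $\Gamma=\Omega(L)$. Theorem 2 gives $\epsilon>\mathcal R/300$. For small $\epsilon$, this forces $T\ge c\Gamma/\epsilon^2>\lceil L\rceil$. Hence $Q=T\ge c\Gamma/\epsilon^2$.

*Proof of Proposition 1.* By convexity, $Z=\sum_{s\in I}(s(n-s))^{-1/2}\le\int_0^n(x(n-x))^{-1/2}dx=\pi$.

The function $\rho_s(w)/(w(1-w))$ is $\frac n{s(n-s)}$ times the density of the Beta distribution with parameters $s$ and $n-s$. That distribution has mean $s/n$ and variance $\frac{s(n-s)}{n^2(n+1)}$. By (9),
$$a_s\le\frac{\sqrt2\,B}{\sqrt{s(n-s)}},\qquad|e_s|\le\frac B{\sqrt{s(n-s)}}.$$
Thus $\|a\|_{q^A}^2+\|e\|_{q^A}^2\le3B^2Z^2$, and Theorem 1(iii) with (K1) gives the upper bound. The family contains the Shapley value, so optimality follows from Proposition 4. ∎

*Proof of Proposition 2.* Constants here depend on $w_0,w_1$. We have $1/q_s^A\le\pi n/2$, and Stirling's formula gives $\max_s\rho_s(w)\le C/\sqrt n$. By (9) and (10),
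$$\|a\|_{q^A}^2+\|e\|_{q^A}^2\le\frac{\pi n}2\cdot\frac C{\sqrt n}\cdot\frac2{w(1-w)}=O(\sqrt n).$$
Theorem 1(iii) gives the upper bound.

For the lower bound, take $\Omega(\sqrt n)$ points $w\in[w_0,w_1]$ spaced $2/\sqrt n$ apart. The windows $J_w=\{s:|s-nw|<\sqrt n\}$ are disjoint and, for large $n$, lie in $I$. By Chebyshev's inequality, $\sum_{s\in J_w}\rho_s(w)\ge3/4$. So WB-$w$ has $\sum_{s\in J_w}a_s\ge c$.

Any $q$ gives some window a mass of at most $C/\sqrt n$. Then (K2) yields (11) with $\Gamma=\sqrt nL$. ∎

*Proof of Proposition 3.* At the $j$-th vertex of $\Delta$, the vectors $a$ and $e$ are supported on $s\in\{j-1,j\}$. There $a_s^2\le2n^2/(s(n-s))$ and $e_s^2=n$.

Let $q$ be the average of the uniform distribution and the distribution proportional to $1/(s(n-s))$. Then $\|a\|_q^2=O(n\log n)$ and $\|e\|_q^2=O(n^2)$ at each vertex, and hence on all of $\Delta$ by convexity. The upper bound follows from (4).

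Conversely, fix any $q$. Since $\sum_{\sqrt n\le j\le n/2}1/j\ge c\log n$, some $j$ in this range has $jq_j\le C/\log n$. At vertex $j$ we have $a_j^2\ge n/(2j)\ge1$, so (K2) gives
$$K(a,q,t)\ge\min\{1,c\sqrt{tn\log n}\}.$$
Also, some $j'\in I$ has $q_{j'}\le C/n$. At vertex $j'$, (K2) gives $K(e,q,t)\ge\min\{1,cn\sqrt t\}$. Together these yield (11) with $\Gamma=n^2\log(n/\delta)$. ∎

*Proof of Proposition 4.* For this $q$, Lemma 6 gives $\|a\|_q^2+\|e\|_q^2\le(\|a\|_1+\|e\|_1)^2\le4\kappa_\mu^2$. Now apply (4).

For large $n$, (7) and Lemma 6 give $\mathcal R\ge\frac12\kappa_\mu\sqrt{L/T}$. This yields (11) with $\Gamma=\kappa_\mu^2L$. ∎

## Appendix D. Proof of Theorem 3

**Lower bound.** Fix $0<\lambda<\kappa_\mu^2$, and consider any algorithm with $T=\lfloor\lambda n/\epsilon^2\rfloor$ queries. Then $T/n\to\infty$ and $\log T=o(n)$. Let $I=\{s:\binom ns\ge nT\}$, so that $\|a\|_1\to\kappa_\mu$ by Lemma 6.

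Fix $\eta>0$ small enough that $3\eta<1-\delta$ and $\kappa_\mu(1-\eta)/\sqrt{1+\eta}>\sqrt\lambda$. Use the random game of Appendix B with $\ell=1$ and $y_s^1=\sqrt{d/(\eta T)}$, which is at most $\eta$ for large $n$. We always have $N_1\le d/\eta$. Lemma 4 with $N=d/\eta$ applies, and
$$r\ge\|a\|_1\sqrt{\frac dT}\left(\frac{1-\eta}{\sqrt{1+\eta}}-\frac2{\eta\sqrt d}-\frac1{\sqrt{\eta n}}\right)>\epsilon$$
for large $n$. On some fixed game, the algorithm thus succeeds with probability at most $3\eta<1-\delta$. Hence $Q>T$.

**Upper bound.** We may assume $\kappa_\mu<\infty$. Take $I=\{2,\dots,n-2\}$, so that $\phi^0$ costs $2n+2=o(n/\epsilon^2)$ evaluations. If $\kappa_\mu=0$, then $\phi=\phi^0$ and we are done.

Otherwise, fix $\eta>0$ and $\lambda>Z^2$, where $Z=(1+\eta)\kappa_\mu$. Let $q_s\propto a_s+\eta|e_s|$. By Lemma 6, $a_s/q_s\le Z$ and $|e_s|/q_s\le Z/\eta$. Draw $T=\lceil\lambda n/\epsilon^2\rceil$ samples, and return $\phi^0$ plus the sample mean of $U(S)(a_sz_S+e_so)/q_s$. By (1), this estimate is unbiased.

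The error along $o$ has second moment at most $Z^2/(\eta^2T)=o(\epsilon^2)$. The remaining error is $T^{-1}\sum_{i=1}^TX_i$. Here the $X_i$ are i.i.d. and centered, with $\|X_i\|_2\le2Z\sqrt n$ and covariance $\Sigma\preceq Z^2\,\mathrm{Id}$. Therefore $\mathbb E\|\sum_iX_i\|_2^2\le TZ^2n$, and
$$\operatorname{Var}\Big\|\sum_iX_i\Big\|_2^2=T\operatorname{Var}\|X_1\|_2^2+2T(T-1)\operatorname{tr}\Sigma^2\le16TZ^4n^2+2T^2Z^4n=o(T^2n^2).$$
By Chebyshev's inequality, $\|\hat\phi-\phi\|_2^2\le(Z^2/\lambda+o(1))\,\epsilon^2<\epsilon^2$ with probability tending to one, uniformly in $U$. Hence $\limsup\epsilon^2Q/n\le\lambda$. Letting $\lambda\downarrow Z^2$ and $\eta\downarrow0$ completes the proof. ∎
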